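# Accuracy-First Rényi Differential Privacy via Witness Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy-first differential privacy lets a mechanism announce its privacy bound after it has run. Räisä, Koskela and Honkela showed that ex-post Rényi differential privacy suits this setting: it is immune to post-processing, and the Brownian mechanism satisfies it. We give simpler, self-contained proofs of both statements at full strength. The definition is equivalent to a family of linear inequalities between the two output distributions and a third measure, which we call a witness. Post-processing a witness gives a witness, so neither conditioning nor the data-processing inequality is needed. A witness for the Brownian mechanism is the same mechanism run at an extrapolated input, so neither an auxiliary mechanism nor a composition theorem is needed. The linear form also answers three questions left open by Räisä et al.

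## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what the result of an analysis can reveal about one data subject. Its usual, *ex-ante* definitions fix the limit before anyone knows whether the result will be accurate enough to use. In the *accuracy-first* perspective of Ligett et al. (2017), the analyst spends privacy until an accuracy target is met, and reports the amount spent *ex post*. The Brownian mechanism (Whitehouse et al., 2022) does this by gradually removing Gaussian noise from a statistic.

A definition for this setting should cover such mechanisms, and its guarantee should survive any further processing of the output. Räisä et al. (2026) proved that ex-post Rényi DP (RDP), also proposed by Ghazi et al. (2025), meets both demands. Their main result, summarised in the last row of their Table 1, has two parts:

- Ex-post RDP has post-processing immunity (their Theorem 4.2).
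- The Brownian mechanism is ex-post RDP (their Corollary 5.3).

The obstacle in both parts is that the privacy bound is random, and both original proofs deal with it by conditioning. The first conditions on the bound and applies the data-processing inequality for each of its values. The second introduces an auxiliary sequence of Gaussian mechanisms, analyses it one round at a time with a fully adaptive composition theorem, and proves that it has the same distribution as the Brownian mechanism.

**Contributions.** We treat the random bound as a weight in a pointwise inequality, which makes these steps unnecessary.

1. We rewrite ex-post RDP as a family of linear inequalities between measures. Post-processing immunity follows by integrating one nonnegative function against both sides. See Section 3.1.
2. From the same linear form, we settle three questions of Räisä et al. (2026). Approximate ex-post privacy has post-processing immunity, pure ex-post privacy has it on arbitrary output spaces, and the conversion of Balle et al. (2020) is valid ex post. See Section 3.2.
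3. We prove that the Brownian mechanism is ex-post RDP with one telescoping product and one quadratic identity. This proof does not depend on Section 3. See Section 4, and Table 1 for a comparison with the original proofs.

### 1.1 Related Work

The closest work is that of Räisä et al. (2026), whose proofs are the only ones we know for either statement. Ghazi et al. (2025, Definition 6) already group the factor $e^\epsilon$ with the second distribution, as we do. Lyu (2022) analyses ex-ante RDP through a Hölder-dual comparison of measures, which is related to our linear form.

Writing a convex function as the supremum of its tangents is classical. It underlies Jensen's inequality, convex functions of measures (Goffman and Serrin, 1964) and variational formulas for divergences (Nguyen et al., 2010). Canonne et al. (2020) use an equivalent scalar inequality to convert ex-ante RDP to approximate DP.

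For the Brownian mechanism, Whitehouse et al. (2022, Lemma 3.3) showed that the likelihood ratio depends only on the last release. We rederive this fact. Rogers et al. (2023, Section 6) combine it with an exponential reverse martingale to build a privacy filter. Our density (5) is an exponential of that kind, but we only use that a density integrates to one. Our quadratic identity is the usual one for the Gaussian mechanism (Bun and Steinke, 2016; Mironov, 2017), applied once to the whole adaptive transcript. Andersson et al. (2025) analyse gradual Gaussian release under ex-ante privacy by inverse-variance weighting, which resembles the auxiliary mechanism of Räisä et al.

## 2 Background

This section fixes notation and recalls the definitions in the form used by Räisä et al. (2026).

**Common Notations.** Output spaces are arbitrary measurable spaces, randomised functions are Markov kernels, and $\alpha>1$. We write $X\sim X'$ for neighbouring datasets and $s_{1:i}$ for $(s_1,\dots,s_i)$. For measures, $A\le B$ means $A(S)\le B(S)$ for every measurable $S$.

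### 2.1 Accuracy-First Differential Privacy

An ex-post mechanism is a randomised function $\mathcal M\colon\mathcal X\to\mathcal Y\times\mathbb R_{\ge0}$ that returns a result $y$ and a privacy bound $\epsilon$. Given $X\sim X'$, let $P$ and $Q$ be the laws of $\mathcal M(X)$ and $\mathcal M(X')$. Let $p$ and $q$ be their densities with respect to a $\sigma$-finite measure $\mu$, for example $P+Q$. We write $e^\epsilon Q$ for the measure $S\mapsto\int_S e^\epsilon\,\mathrm dQ(y,\epsilon)$, whose total mass may be infinite.

**Definition 2.1** (Räisä et al., 2026; Ghazi et al., 2025). $\mathcal M$ is *$\alpha$-ex-post RDP* if every pair $X\sim X'$ satisfies

$$\int p^\alpha\,(e^\epsilon q)^{1-\alpha}\,\mathrm d\mu\le1. \tag{1}$$

The integrand is $0$ where $p=0$, and $\infty$ where $p>0=q$. It is homogeneous of degree one in $(p,q)$, so the choice of $\mu$ does not matter. Condition (1) says that $P\ll Q$ and $\mathbb E_Q[e^{(1-\alpha)\epsilon}(p/q)^\alpha]\le1$. Requiring $P\ll Q$ is the standard convention for Rényi divergences (Räisä et al., 2026, Definition C.1). Without it, publishing the dataset would count as private.

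**Definition 2.2** (Ghazi et al., 2025). $\mathcal M$ is *$\delta$-approximately ex-post private* if, for every $X\sim X'$ and measurable $S$,

$$P(S)\le(e^\epsilon Q)(S)+\delta. \tag{2}$$

For $\delta=0$, this says that $p\le e^\epsilon q$ almost everywhere, which is the *pure* ex-post privacy of Ligett et al. (2017).

**Definition 2.3** (Räisä et al., 2026). For a randomised function $f\colon\mathcal Y\times\mathbb R_{\ge0}\to\mathcal Y'$, the *post-processed mechanism* $f\odot\mathcal M$ draws $(y,\epsilon)\sim\mathcal M(X)$ and returns $(f(y,\epsilon),\epsilon)$.

## 3 Post-Processing with Witness Measures

Post-processing acts linearly on distributions, so we look for a form of (1) that is also linear. The main text gives the idea of each proof, and Appendix A gives every step.

### 3.1 Ex-Post RDP

**Lemma 3.1.** *Inequality (1) holds if and only if there is a measure $W$ of total mass at most $1$ such that*

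$$\alpha t^{\alpha-1}P\;\le\;(\alpha-1)\,t^\alpha\,e^\epsilon Q+W\qquad\text{for all }t>0. \tag{3}$$

*Proof idea.* The integrand of (1) is the supremum over $t$ of $\alpha t^{\alpha-1}p-(\alpha-1)t^\alpha e^\epsilon q$. ∎

We call such a $W$ a *witness* for $(P,Q)$.

**Theorem 3.2** (Räisä et al., 2026, Theorem 4.2). *If $\mathcal M$ is $\alpha$-ex-post RDP, then so is $f\odot\mathcal M$ for every randomised function $f$.*

*Proof idea.* Post-process all three measures in (3). The weight $e^\epsilon$ is unaffected because $\epsilon$ is copied, and $W$ keeps its mass. ∎

### 3.2 Pure and Approximate Ex-Post Privacy

The two results here are by-products, and the main theorems do not use them. Räisä et al. (2026) prove post-processing immunity of pure ex-post privacy for discrete or continuous distributions (their Theorem 3.3). They leave open both the general pure case and the approximate case.

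**Corollary 3.3.** *For every $\delta\ge0$, if $\mathcal M$ is $\delta$-approximately ex-post private, then so is $f\odot\mathcal M$ for every randomised function $f$.*

*Proof idea.* Condition (2) says that $P\le e^\epsilon Q+W$ for some $W$ of mass at most $\delta$, which is again linear. ∎

In their Appendix E, they also ask whether the conversion of Balle et al. (2020) holds ex post. It is a single member of the family (3).

**Corollary 3.4.** *Let $\mathcal M$ be $\alpha$-ex-post RDP, let $0<\delta<1$, and set*

$$\kappa=\ln\frac{\alpha-1}{\alpha}-\frac{\ln(\alpha\delta)}{\alpha-1}.$$

*The mechanism that reports $\max(\epsilon+\kappa,0)$ in place of $\epsilon$ is $\delta$-approximately ex-post private.*

*Proof idea.* Choose $t$ so that $\alpha t^{\alpha-1}=1/\delta$. ∎

At the values $\alpha=20$ and $\delta=10^{-5}$ of their synthetic data experiment, this adds about $0.397$ to the bound. The conversion they use (Ghazi et al., 2025, Lemma 7) adds about $0.606$.

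## 4 A Witness for the Brownian Mechanism

Let $\Delta>0$, and let $g\colon\mathcal X\to\mathbb R^d$ satisfy $\|g(X)-g(X')\|\le\Delta$ in the Euclidean norm whenever $X\sim X'$. The Brownian mechanism (Whitehouse et al., 2022; Räisä et al., 2026, Algorithm 4) sets $\theta=g(X)$ and repeats three steps for $i=1,\dots,K$:

1. Choose a budget $\epsilon_i=\mathcal E(s_{1:i-1},\epsilon_{1:i-1})$ and set $T_i=\alpha\Delta^2/(2\epsilon_i)$.
2. Sample $B_{T_i}$ from the law of a standard $d$-dimensional Brownian motion at time $T_i$, given its values at $T_1,\dots,T_{i-1}$.
3. Release $s_i=\theta+B_{T_i}$.

The result is the transcript $(s_{1:K},\epsilon_{1:K})$, and the reported bound is $\epsilon_K$. The selector $\mathcal E$ is any rule, possibly randomised, that keeps $0<\epsilon_1\le\dots\le\epsilon_K$. Repeating a budget repeats the previous release, which allows early stopping.

The procedure makes sense for every $\theta\in\mathbb R^d$, whether or not $\theta$ comes from a dataset. Let $P_\theta$ be the law of its transcript.

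**Theorem 4.1** (Räisä et al., 2026, Corollary 5.3). *For every selector and every $K$, the Brownian mechanism is $\alpha$-ex-post RDP.*

*Proof idea.* Let $a=g(X)$, $b=g(X')$ and $c=\alpha a+(1-\alpha)b$. At every transcript, completing a square bounds the integrand of (1) by the density of $P_c$. That density integrates to one however the budgets are chosen, so $P_c$ is a witness. ∎

The proof also shows that (1) is an equality when $\|a-b\|=\Delta$.

## 5 Discussion and Conclusion

**Comparing the Proofs.** Table 1 lists what each proof needs. Our post-processing proof does not assume the data-processing inequality: taking $\epsilon$ constant proves that inequality for $\alpha>1$. In our Brownian proof, adaptivity needs no separate argument, because the witness uses the same selector as the mechanism.

*Table 1. Ingredients of the proofs. Numbers in the middle column refer to Räisä et al. (2026).*

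| Statement | Original proof | This work |
|---|---|---|
| Post-processing immunity | Conditional laws given $\epsilon$; factorisation of the densities; the data-processing inequality (van Erven and Harremoës, 2014) for each $\epsilon$ | A one-variable maximisation; linearity of the integral |
| Brownian mechanism | Brownian transition law; an auxiliary mechanism (Algorithm 3); RDP of the Gaussian mechanism; fully adaptive composition (Theorem 4.5); post-processing immunity (Theorem 4.2); equality in distribution (Theorem 5.2) | Brownian transition law; a telescoping product; a quadratic identity |

**Limitations.** Theorems 3.2 and 4.1 are due to Räisä et al., and our contribution to them is the proofs. We do not revisit their composition and private-validation theorems. Our proofs do not need these, but applications still do.

**Conclusion.** Ex-post RDP is certified by exhibiting one measure for each pair of neighbours. For a post-processed mechanism, that measure is the post-processed witness. For the Brownian mechanism, it is the law of the mechanism at an extrapolated input.

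## A Full Proofs

### A.1 Post-Processing Immunity of Ex-Post RDP

**Proof of Lemma 3.1.** For real numbers $u,v\ge0$,

$$u^\alpha v^{1-\alpha}=\sup_{t>0}\big\{\alpha t^{\alpha-1}u-(\alpha-1)t^\alpha v\big\}. \tag{4}$$

Indeed, for $u,v>0$ the derivative in $t$ is $\alpha(\alpha-1)t^{\alpha-2}(u-tv)$, so the maximum is at $t=u/v$. Both sides are $0$ if $u=0$, and $\infty$ if $u>0=v$. By continuity, rational $t$ give the same supremum.

If (1) holds, let $W$ have density $p^\alpha(e^\epsilon q)^{1-\alpha}$. Its mass is at most $1$, and (4) with $u=p$ and $v=e^\epsilon q$ gives (3).

Conversely, let $W$ be a witness, and take densities $p,q,w$ with respect to $\mu=P+Q+W$. Outside one null set, these densities satisfy (3) for all rational $t>0$. By (4), $p^\alpha(e^\epsilon q)^{1-\alpha}\le w$ almost everywhere. Integrating gives (1). ∎

**Proof of Theorem 3.2.** Fix $X\sim X'$ and a witness $W$ for $(P,Q)$. For a measurable $S\subseteq\mathcal Y'\times\mathbb R_{\ge0}$ and a measure $A$ on $\mathcal Y\times\mathbb R_{\ge0}$, put

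$$k_S(y,\epsilon)=\Pr\big((f(y,\epsilon),\epsilon)\in S\big),\qquad A^f(S)=\int k_S\,\mathrm dA.$$

The output laws of $f\odot\mathcal M$ are $P^f$ and $Q^f$, and $W^f$ has the same mass as $W$. Since $\epsilon$ is copied to the output, $\int k_S\,e^\epsilon\,\mathrm dQ=\int_S e^\epsilon\,\mathrm dQ^f$. Integrating $k_S\ge0$ against both sides of (3) therefore gives

$$\alpha t^{\alpha-1}P^f(S)\le(\alpha-1)\,t^\alpha\,(e^\epsilon Q^f)(S)+W^f(S).$$

So $W^f$ is a witness for $(P^f,Q^f)$, and Lemma 3.1 gives the claim. ∎

### A.2 Pure and Approximate Ex-Post Privacy

**Proof of Corollary 3.3.** Let $W$ have density $\max(p-e^\epsilon q,0)$, so that $P\le e^\epsilon Q+W$. Applying (2) to the set $\{p>e^\epsilon q\}$ shows that $W$ has mass at most $\delta$. Integrating $k_S$ as above gives

$$P^f(S)\le(e^\epsilon Q^f)(S)+W^f(S)\le(e^\epsilon Q^f)(S)+\delta.\qquad∎$$

**Proof of Corollary 3.4.** Take $t=(\alpha\delta)^{-1/(\alpha-1)}$ in (3) and divide by $\alpha t^{\alpha-1}=1/\delta$. Since $(\alpha-1)t/\alpha=e^\kappa$, every measurable $S$ satisfies

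$$P(S)\le\int_S e^{\epsilon+\kappa}\,\mathrm dQ+\delta\,W(S)\le\int_S e^{\max(\epsilon+\kappa,0)}\,\mathrm dQ+\delta.$$

Taking $S$ to be the preimage of an event under $(y,\epsilon)\mapsto(y,\max(\epsilon+\kappa,0))$ gives (2) for the new mechanism. ∎

### A.3 Ex-Post RDP of the Brownian Mechanism

**Proof of Theorem 4.1.** Let $\varphi_T$ be the density of $\mathcal N(0,TI_d)$. Given $\epsilon_1$, the first release has density $\varphi_{T_1}(s_1-\theta)$. For $i\ge2$, if $T_i=T_{i-1}$ then $s_i=s_{i-1}$. Otherwise, independence of Brownian increments and Bayes' rule show that $s_i$, given the past and $\epsilon_i$, has density

$$\frac{\varphi_{T_i}(s_i-\theta)\;\varphi_{T_{i-1}-T_i}(s_{i-1}-s_i)}{\varphi_{T_{i-1}}(s_{i-1}-\theta)}.$$

Put $\ell_0=1$ and $\ell_i=\varphi_{T_i}(s_i-\theta)/\varphi_{T_i}(s_i)$. In all three cases, the law of the $i$th release under $\theta$ has density $\ell_i/\ell_{i-1}$ with respect to its law under $\theta=0$. The selector is the same kernel for every $\theta$, so it contributes a factor of $1$. The product over the rounds telescopes:

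$$p_\theta:=\frac{\mathrm dP_\theta}{\mathrm dP_0}=\ell_K=\exp\left(\frac{2\langle\theta,s_K\rangle-\|\theta\|^2}{2T_K}\right). \tag{5}$$

Fix $X\sim X'$, and let $a=g(X)$, $b=g(X')$ and $c=\alpha a+(1-\alpha)b$. In the following ratio, the terms containing $s_K$ cancel:

$$\ln\frac{p_a^\alpha\,p_b^{1-\alpha}}{p_c}
=\frac{\|c\|^2-\alpha\|a\|^2-(1-\alpha)\|b\|^2}{2T_K}
=\frac{\alpha(\alpha-1)\|a-b\|^2}{2T_K}
\le(\alpha-1)\epsilon_K.$$

The last step uses $\|a-b\|\le\Delta$ and $T_K=\alpha\Delta^2/(2\epsilon_K)$, and is an equality if $\|a-b\|=\Delta$. Hence

$$\int p_a^\alpha\,(e^{\epsilon_K}p_b)^{1-\alpha}\,\mathrm dP_0\le\int p_c\,\mathrm dP_0=1.$$

The reported bound $\epsilon_K$ is part of the transcript, so this is (1). ∎
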